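# Tight Worst-Case Sinkhorn Counts for the Inexact Entropic Proximal Point Algorithm with Linear Warm Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact entropic proximal point algorithm (iEPPA) of Yang and Toh solves an optimal transport problem through a sequence of matrix scaling problems. In step $k$, it stops Sinkhorn's algorithm once the relative entropy between the rounded and the unrounded iterate is at most $\Upsilon k^{-p}$. Their analysis counts outer steps, whereas we count Sinkhorn iterations. For costs in $[0,1]$, a fixed proximal parameter, the standard rounding and every $p>1$, the worst-case total over $N$ steps is $\Theta(N^{3+p})$. This holds for every warm start that is a prescribed, bounded linear combination of a fixed number of previous dual iterates. The hard instances have uniform marginals. Their size is polynomial in $N$ if $p>3$, and $e^{o(N)}$ otherwise. For $p\le3$, instances of polynomial size still force $\Omega(N^{1+5p/3})$ iterations under the warm start of Yang and Toh. For $p>2$, on problems with an optimal plan at bounded relative entropy from the starting point, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-3-p})$ iterations in the worst case, against $O(\varepsilon^{-2})$ for Sinkhorn's algorithm alone. For $p>1$, the same construction forces single proximal steps to use scaling vectors of dynamic range $e^{\Omega(N)}$, whichever solver computes them.

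**Keywords:** Proximal point algorithm; inexact condition; optimal transport; Sinkhorn's algorithm; warm start; lower bound.

## 1 Introduction

We consider the discrete optimal transport (OT) problem

$$
\mathrm{OPT}:=\min_X\ \langle C,X\rangle\quad\text{s.t.}\quad X\in\Omega:=\{X\in\mathbb R^{n\times n}_+: X\mathbf e=a,\ X^\top\mathbf e=b\},\tag{1.1}
$$

where $a,b$ are probability vectors and $\mathbf e$ is the vector of ones. With $D$ denoting relative entropy, the entropic proximal point method for (1.1) is

$$
X^0=ab^\top,\qquad X^{k}\approx\arg\min_{X\in\Omega}\big\{\langle C,X\rangle+\gamma D(X,X^{k-1})\big\}.\tag{1.2}
$$

Each subproblem is a matrix scaling problem, so Sinkhorn's algorithm applies; see [9, Remark 4.9] and [12, 14]. Its iterates are in general infeasible, which makes the classical inexact conditions hard to check. Yang and Toh [15] removed this obstacle with a condition involving two points. For (1.2) it reads

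$$
D\big(\mathcal G(X^k),X^k\big)\le\mu_k,\tag{1.3}
$$

where $\mathcal G$ rounds a positive matrix into $\Omega$. They use $\mu_k=\Upsilon k^{-p}$, and prove convergence for $p>1$ and an $O(1/N)$ rate for $p>2$. They also argue in [15, Section 4.2] that, since $\gamma$ need not be small, the method escapes two weaknesses of Sinkhorn's algorithm at low regularization: slow convergence, and overflow or underflow of the scalings.

These rates leave the cost of (1.3) undetermined. Stonyakin et al. [12] bound the work of a proximal step through the ratio of the largest to the smallest entry of the current plan. For a modified scheme that controls this ratio, they estimate a total of $\widetilde O(n^4/\varepsilon^2)$ operations. Kemertas, Jepson and Farahmand [6] show that (1.2) traces the entropic regularization path and that early errors do not accumulate. They also propose extrapolated warm starts, which refine $\varepsilon$-scaling [10]. Pan et al. [8] combine (1.3) with a Newton solver. The works [2, 3, 7] study schemes with one Sinkhorn iteration per step and no test of the form (1.3). For a single scaling problem, upper bounds are given in [1, 4], and slow phases of Sinkhorn's algorithm are analyzed in [5, 13].

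We know of no lower bound for the accumulated work under (1.3). One might expect this work to be small, because consecutive subproblems differ only by the mild factor $e^{-C/\gamma}$ and each is warm-started. We show that this expectation fails in the worst case. Our contributions, all for costs in $[0,1]$ and a fixed $\gamma$, are the following.

1. For every $p>1$, we determine the worst-case number of Sinkhorn iterations in $N$ steps to be $\Theta(N^{3+p})$ (Theorems 3.1 and 5.1). The upper bound holds for the rounding of [1] and arbitrary starting vectors. The lower bound holds for arbitrary roundings and all linear warm starts (Definition 3.1). Thus no such warm start saves more than a constant factor in the worst case. The instances have size $O(N^{1+p})$ if $p>3$, and $e^{o(N)}$ if $1<p\le3$.

2. For $p\le 3$ and the warm start of [15], instances of size $O(N^{1+p})$ require $\Omega(N^{1+5p/3})$ iterations (Theorem 5.2). The exponent exceeds $8/3$ whenever the tolerances are summable. By comparison, Sinkhorn's algorithm alone attains the same order of guaranteed accuracy in $O(N^2)$ iterations.

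3. For $p>2$, the rounding of [1] and any linear warm start, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-3-p})$ iterations in the worst case over problems with $D(X^*,X^0)\le3$ for some optimal $X^*$ (Theorem 5.3).

4. For $p>1$, the scalings of a single step can be forced to have dynamic range $e^{\Omega(N)}$, whichever solver computes them (Theorem 5.4). The instances have the sizes given in item 1.

The main tool is a family of OT problems on which one difference of entropic potentials follows a prescribed binary sequence. It can jump by $\Theta(N)$ between consecutive steps, while a Sinkhorn iteration moves it by only $O(N^{-1-p})$. Slow drift on nearly decomposable matrices is a familiar effect. Our task is to provoke it afresh in a constant fraction of all steps. The construction is similar in spirit to Zadeh's bad networks for minimum cost flow [16], although its mechanism is entropic.

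Section 2 fixes notation. Section 3 states the algorithm and proves the upper bound. Section 4 constructs the hard instances, Section 5 derives the lower bounds, and Section 6 concludes.

## 2 Notation and preliminaries

For $Y\ge0$ and $X>0$, let $D(Y,X):=\sum_{ij}\big(Y_{ij}\log(Y_{ij}/X_{ij})-Y_{ij}+X_{ij}\big)$. We write $\odot$ and $./$ for entrywise product and division, $\operatorname{osc}(g):=\max_jg_j-\min_jg_j$, and $\sigma(x):=1/(1+e^{-x})$. Let $D_*$ be the least value of $D(X^*,ab^\top)$ over optimal plans $X^*$. For $\beta>0$, define

$$
X_\beta(f,g):=\big(a_ib_je^{f_i+g_j-\beta C_{ij}}\big)_{ij},\qquad
\Phi_\beta(f,g):=\sum_{ij}X_\beta(f,g)_{ij}-\langle a,f\rangle-\langle b,g\rangle .
$$

Expanding the logarithm gives, for every $Y\in\Omega$,

$$
D\big(Y,X_\beta(f,g)\big)=D(Y,ab^\top)+\beta\langle C,Y\rangle-1+\Phi_\beta(f,g).\tag{2.1}
$$

**Lemma 2.1.** *If $D(\widetilde X,X_\beta(f,g))\le\mu$ for some $\widetilde X\in\Omega$, then*

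$$
\Phi_\beta(f,g)\le\inf\Phi_\beta+\mu\qquad\text{and}\qquad\langle C,\widetilde X\rangle-\mathrm{OPT}\le(D_*+\mu)/\beta .
$$

*Proof.* For the first bound, compare (2.1) at $(f,g)$ and at any $(f',g')$, with $Y=\widetilde X$. For the second, compare (2.1) at $Y=\widetilde X$ and at $Y=X^*$. In both cases use $D\ge0$. ∎

One Sinkhorn iteration, which we call a *sweep*, maps $g$ to $(f,g^+)$, where

$$
f_i=-\log\sum_jb_je^{g_j-\beta C_{ij}},\qquad g^+_j=-\log\sum_ia_ie^{f_i-\beta C_{ij}}.\tag{2.2}
$$

Each half of a sweep minimizes $\Phi_\beta$ in one block. By Sinkhorn's theorem [11], $\Phi_\beta$ has a minimizer, and every minimizer is fixed by a sweep. Two further facts follow from (2.2).

- **(S1)** $|g_j^+-g^+_{j'}|\le\beta\max_i|C_{ij}-C_{ij'}|$, and similarly for $f$.
- **(S2)** The map $g\mapsto g^+$ is monotone and commutes with adding constants. Hence it is nonexpansive in $\operatorname{osc}$.

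The following assumption is in force throughout.

**Assumption A.** *The costs lie in $[0,1]$, and $a,b>0$. The parameters $\gamma,\Upsilon,p>0$ are fixed, $\mu_k:=\Upsilon k^{-p}$, and arithmetic is exact.*

Implied constants may depend on $\gamma,\Upsilon,p$ and on the parameters $r,W,\theta$ introduced later. They never depend on the instance, on $N$, or on $\varepsilon$.

## 3 The iEPPA and an upper bound on its inner iterations

The method of [15, Sections 4.2 and 6.1] is restated below. We omit the floor of $10^{-10}$ that their experiments put on the tolerance.

> **Algorithm 1 (iEPPA with Sinkhorn's algorithm).**
> **Input:** a map $\mathcal G$ from positive matrices to $\Omega$. Set $X^0=ab^\top$. For $k=1,2,\dots$:
>
> **Step 1.** Set $Z^k=X^{k-1}\odot e^{-C/\gamma}$ and choose a starting vector $v>0$.
>
> **Step 2.** Repeat $u\leftarrow a./(Z^kv)$, $\ v\leftarrow b./((Z^k)^\top u)$, $\ X\leftarrow\operatorname{Diag}(u)Z^k\operatorname{Diag}(v)$ until $D(\mathcal G(X),X)\le\mu_k$.
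>
> **Step 3.** Set $X^k=X$, $\widetilde X^k=\mathcal G(X)$ and $v^k=v$. Let $t_k\ge1$ be the number of repetitions in Step 2.

Put $\beta_k:=k/\gamma$ and $g^k:=\sum_{l=1}^k\log v^l$, with $g^k:=0$ for $k\le0$. By induction, $X^k=X_{\beta_k}(f^k,g^k)$ for some $f^k$. Step 2 performs sweeps (2.2) with $\beta=\beta_k$, starting from $\bar g^k:=g^{k-1}+\log v$, where $v$ is the vector chosen in Step 1.

**Definition 3.1 (Linear warm start).** A *linear warm start with parameters $r,W\ge1$* is a rule

$$
\bar g^k=\sum_{l=1}^r\alpha_{k,l}\,g^{k-l},\qquad\sum_{l=1}^r|\alpha_{k,l}|\le W,
$$

whose coefficients may depend on $k$ but not on the instance.

Reusing the previous scaling $v=v^{k-1}$, as in [15], and resetting $v=\mathbf e$ give, respectively,

$$
\text{(a)}\quad\bar g^k=2g^{k-1}-g^{k-2},\qquad\qquad\text{(b)}\quad\bar g^k=g^{k-1}.\tag{3.1}
$$

The definition also covers the cold start $\bar g^k=0$, the $\varepsilon$-scaling rule $\bar g^k=\frac k{k-1}g^{k-1}$, and polynomial extrapolation of any fixed degree.

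The *standard rounding* is [1, Algorithm 2], the one used in [15]. Let $X$ have column sums $b$. Set $X':=\operatorname{Diag}(\min\{\mathbf e,a./X\mathbf e\})X$ and $\omega:=1-\sum_{ij}X'_{ij}=\frac12\|X\mathbf e-a\|_1$. Then

$$
\mathcal G(X)=X'+\omega^{-1}(a-X'\mathbf e)(b-X'^\top\mathbf e)^\top,\tag{3.2}
$$

with $\mathcal G(X)=X$ if $\omega=0$. The first half of the next proof is the argument of [4], in a form free of the dimension.

**Lemma 3.1 (Cost of one step).** *Let $\bar\omega\in(0,\frac12]$ satisfy $\bar\omega\,(1+2\beta+2\log(1/\bar\omega))\le\mu$. From any start, one of the first $2\lceil\beta/\bar\omega\rceil$ sweeps (2.2) yields a matrix $X$ with $D(\mathcal G(X),X)\le\mu$, where $\mathcal G$ is the standard rounding.*

*Proof.* Let $E_t$ and $\omega_t$ be the values of $\Phi_\beta-\min\Phi_\beta$ and $\omega$ after sweep $t\ge1$. Let $(f,g)$ and $X$ be the corresponding iterates, and let $(f^*,g^*)$ be a minimizer. By (S1), $\operatorname{osc}(f-f^*)\le2\beta$. The column sums of $X$ are exact, so convexity gives

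$$
E_t\le\langle X\mathbf e-a,f-f^*\rangle\le2\beta\omega_t .
$$

The next row update lowers $\Phi_\beta$ by $D(a,X\mathbf e)$, which is at least $2\omega_t^2$ by Pinsker's inequality. Hence

$$
E_t-E_{t+1}\ge2\omega_t^2\ge E_t^2/(2\beta^2).
$$

It follows that $E_{s+1}\le2\beta^2/s$ for all $s\ge1$. Summing over $s<t\le2s$ shows that $\omega_t\le\beta/s$ for some $t\le2s$. Take $s=\lceil\beta/\bar\omega\rceil$.

For this iterate we may assume $\omega>0$. By (2.2), $g_j\ge-\max_if_i$, and therefore $X_{ij}\ge a_ib_je^{-2\beta}$. Formula (3.2) writes $\mathcal G(X)$ as a mixture of two probability matrices with weights $1-\omega$ and $\omega$. The first is at most $X/(1-\omega)$ entrywise. The second is at most $ab^\top/\omega^2\le e^{2\beta}X/\omega^2$. By convexity of $D(\cdot,X)$,

$$
D(\mathcal G(X),X)\le(1-\omega)\log\frac1{1-\omega}+\omega\log\frac{e^{2\beta}}{\omega^2}\le\omega\Big(1+2\beta+2\log\frac1\omega\Big).
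$$

The right-hand side is increasing on $(0,\frac12]$, and $\omega\le\bar\omega$. ∎

**Theorem 3.1 (Upper bound).** *With the standard rounding and arbitrary starting vectors, Algorithm 1 satisfies $t_k=O(k^{2+p})$. Consequently,*

$$
\sum_{k=1}^Nt_k=O(N^{3+p}),\qquad\text{and}\qquad\langle C,\widetilde X^N\rangle-\mathrm{OPT}\le\frac{\gamma(D_*+\mu_N)}N .
$$

*Proof.* Apply Lemma 3.1 with $\beta=\beta_k$, $\mu=\mu_k$ and $\bar\omega=ck^{-1-p}$, for a small constant $c>0$. The last inequality is Lemma 2.1. ∎

**Remark 3.1 (Comparison with Sinkhorn's algorithm alone).** Only the last tolerance enters the accuracy bound, in line with [6]. For $\beta\ge1$, Lemma 3.1 with $\mu=1$ and $\bar\omega=c/\beta$ shows that a single cold run reaches accuracy $(D_*+1)/\beta$ in $O(\beta^2)$ sweeps. For $\beta=\beta_N$, this is $O(N^2)$ sweeps. Theorem 3.1 pays an extra factor $N^p$ for the tolerance and a factor $N$ for treating every step as a cold start. We shall see that both factors are needed.

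## 4 A family of hard transport problems

### 4.1 Construction

Fix $r,W\ge1$. Set $\kappa:=1/(30W)$ and $\zeta:=1/(8W)$, and fix $\eta\in(0,1/8)$ so small that

$$
\eta+2\gamma\kappa^{-1}\eta\log(30e/\eta)\le\zeta/4.\tag{4.1}
$$

Let $T=T(N)\ge1$ be an integer and $M=M(N)\ge2$ an even integer. Put $h:=\log M$, and assume $Th=o(N)$. Define

$$
\begin{gathered}
H:=\kappa\beta_N,\qquad\bar\mu:=\Upsilon(N/2)^{-p},\qquad Q:=2\Big\lfloor\frac{\zeta H}{16\bar\mu}\Big\rfloor,\qquad\delta:=\frac1Q,\\
\lambda:=\frac{Th}{4N},\qquad L:=\lceil H/\lambda\rceil,\qquad w:=2\delta\lceil3/\lambda\rceil .
\end{gathered}
$$

Thus $H=\Theta(N)$ and $Q=\Theta(N^{1+p})$. In this section $N$ is sufficiently large. In particular, $\lambda\le1$, $L\ge2$ and $2h\le H$.

**The signal.** Let $S:=\lfloor\eta N/T\rfloor$. The *checkpoints* are $k_i:=N-(S-i)T$ for $0\le i\le S$. Note that $\mu_k\le\bar\mu$ and $\beta_k\ge(1-\eta)\beta_N$ for $k_0\le k\le N$.

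Choose any bits $\chi_0,\dots,\chi_S\in\{0,1\}$ with $\chi_0=0$. Let $i_1<\dots<i_q$ be the indices with $\chi_i\ne\chi_{i-1}$, and put $\tau_j:=k_{i_j}-T/2$. Then $q\le\eta N/T$ and $N/2\le\tau_j\le N$. None of the estimates below depends on the bits.

**The network.** Columns are grouped into classes called *nodes*. Rows are grouped into classes called *links* and *reservoirs*. Each link joins two nodes, its *ends*.

- There are *hubs* $P_0,\dots,P_q$ and two *heavy nodes* $A,B$.
- For $1\le j\le q$, *switch $j$* connects $P_{j-1}$ and $P_j$. Its *head* is $P_j$ for odd $j$ and $P_{j-1}$ for even $j$. The other hub is its *tail*. The switch consists of a *chain* of $L$ links from tail to head, passing through $L-1$ new nodes, and two *direct links*, numbered 0 and 1, that join tail and head. All these links have mass $w$.
- Two links of mass $2\delta$, the *ties*, join $A$ to $P_0$ and $B$ to $P_q$.

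Since $L+2=O(N/\lambda)$ and $w=O(\delta/\lambda)$, the total mass of the links satisfies

$$
m:=q(L+2)w+4\delta\le c_1\frac{N^{3-p}}{T^3h^2}+4\delta,\tag{4.2}
$$

where $c_1$ depends only on $\gamma,\Upsilon,p,W$. **We assume $m\le\frac12$**, and verify this in each application.

The two reservoirs $R_A,R_B$ have mass $\rho:=(1-m)/2\ge\frac14$ each. The heavy nodes have mass $\rho+\delta$ each. Every other node has half the total mass of its links. Row masses and column masses both sum to one, and all are multiples of $\delta$.

A class of mass $x\delta$ consists of $xM$ indices, with $x$ indices of each *color* in $\mathbb Z/M\mathbb Z$. Hence $n=QM$, and we take $a=b=\mathbf e/n$.

**The costs.** These are given by the following table, in which $\gamma h/\tau_j\le\kappa$.

| Row class | Column class | Cost |
|---|---|---|
| chain link of switch $j$ | its end on the head side | $\gamma h/\tau_j$ |
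| chain link of switch $j$ | its end on the tail side | $0$ if the colors agree, else $4\kappa$ |
| direct link 0, or a tie | either of its ends | $0$ |
| direct link 1 | head; tail | $\kappa$; $0$ |
| $R_A$ (resp. $R_B$) | $A$ (resp. $B$) | $0$ if the colors have equal parity, else $1/N$ |

Every unlisted pair of classes has cost $1$ if it involves a reservoir or a heavy node, and cost $4\kappa$ otherwise.

The idea is as follows. In the chain of switch $j$, entropy pushes mass toward the head and cost pushes it toward the tail. The two effects balance at step $\tau_j$. The chain is long enough that a potential difference of size $H$ cannot offset the imbalance. The net flow therefore reverses at $\tau_j$, and the direct links turn this reversal into a potential jump of about $H$. The ties pass the jumps on to $A$ and $B$, which are too heavy to follow quickly.

### 4.2 The potentials follow the signal

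The matrix $C$ is invariant under a simultaneous cyclic shift of all colors. It is also invariant under permutations of indices that share a class and a color. The resulting group acts transitively on each class. This has two consequences.

- Sweeps preserve the property of being constant on classes.
- Replacing $(f,g)$ by its class averages does not increase the convex function $\Phi_\beta$.

We write $f_I,g_J$ for the averages over a row class $I$ and a column class $J$, and $a_I,b_J$ for the class masses.

Fix $k\in[k_0,N]$, and let $K_{IJ}$ be the average of $e^{-\beta_kC_{ij}}$ over the block $I\times J$. If $(f,g)$ is constant on classes, the block sums of $X_{\beta_k}(f,g)$ are

$$
K_{IJ}e^{F_I+G_J},\qquad F_I:=f_I+\log a_I,\quad G_J:=g_J+\log b_J .
$$

There are at most $Q$ column classes, and $-\log Q\le\log b_J\le0$.

Define a sparse matrix $K^\circ$ as follows. Set $K^\circ_{IJ}=0$ for unlisted pairs, $K^\circ_{IJ}=1/M$ for a chain link and its end on the tail side, and $K^\circ_{IJ}=K_{IJ}$ otherwise. Then

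$$
0\le K_{IJ}-K^\circ_{IJ}\le e^{-4\kappa\beta_k},\qquad K^\circ_{IJ}\ge e^{-H}\ \text{ for every listed pair}.\tag{4.3}
$$

We first analyze one switch. Write $H_k:=\kappa\beta_k$ and $\ell_j:=(1-k/\tau_j)h$, so that $|\ell_j|\le h\le H_k$.

**Lemma 4.1 (One switch).** *The equation*

$$
\sigma(d)+\sigma(d-H_k)+\sigma(d/L+\ell_j)=3/2\tag{4.4}
$$

*has a solution $d_j\in[0,H_k]$. Suppose that $|k-\tau_j|\ge T/2$. Put $x:=d_j$ if $k<\tau_j$, and $x:=H_k-d_j$ if $k>\tau_j$. Then*

$$
0\le x\le\log\frac{15N}{|k-\tau_j|},\qquad w\sigma(x)\ge w\sigma(-x)\ge\delta .
$$

*Proof.* Since $|\ell_j|\le H_k$, the left-hand side of (4.4) is at most $3/2$ at $d=0$ and at least $3/2$ at $d=H_k$. This gives existence.

Let $y:=h|k-\tau_j|/(2N)$. Then $|\ell_j|\ge2y$ and $y\ge\lambda\ge H_k/L$. If $k<\tau_j$, then $d_j/L+\ell_j\ge y$, and (4.4) gives

$$
\sigma(-d_j)=\sigma(d_j-H_k)+\sigma(d_j/L+\ell_j)-\tfrac12\ge\sigma(y)-\tfrac12 .
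$$

If $k>\tau_j$, then $d_j/L+\ell_j\le-y$, and (4.4) gives

$$
\sigma(d_j-H_k)\ge\tfrac12-\sigma(-y)=\sigma(y)-\tfrac12 .
$$

In both cases, concavity of $\sigma$ on $[0,\infty)$ yields

$$
e^{-x}\ge\sigma(-x)\ge\sigma(y)-\tfrac12\ge\tfrac15\min\{y,1\}.
$$

The claims follow from $\min\{y,1\}\ge|k-\tau_j|/(3N)$, from $\min\{y,1\}\ge\lambda$, and from $w\lambda\ge6\delta$. ∎

We now define reference potentials $\widehat G$ on the nodes. Set $\widehat G_{P_0}=0$. Across switch $j$, let $\widehat G_{\rm head}-\widehat G_{\rm tail}=d_j$, and interpolate linearly along the chain. Set $\widehat G_A=\widehat G_{P_0}$ and $\widehat G_B=\widehat G_{P_q}$. Choose $\widehat F$ so that the first of the matrices

$$
Y_{IJ}:=K^\circ_{IJ}e^{\widehat F_I+\widehat G_J},\qquad\widehat X_{IJ}:=K_{IJ}e^{\widehat F_I+\widehat G_J}
$$

has row sums $a_I$. Call a tie or a direct link *active* if both of its nonzero entries in $Y$ are at least $\delta$.

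**Lemma 4.2 (Reference plan).** *The matrix $Y$ has column sums $b_J$, both ties are active, and $D(Y,\widehat X)\le\bar\mu$. If $k=k_i$, then every switch has an active direct link, and*

$$
|\widehat G_B-\widehat G_A-\chi_iH|\le\zeta H/4 .
$$

*Proof.* In switch $j$, each chain link sends the fraction $\sigma(d_j/L+\ell_j)$ of its mass to the head side. Each interior node therefore receives $w$. The direct links send the fractions $\sigma(d_j)$ and $\sigma(d_j-H_k)$ to the head. By (4.4), head and tail each receive $3w/2$ from the switch. Each tie sends $\delta$ to each end, and each reservoir sends all its mass to its heavy node. This proves the claims on the column sums and the ties.

Next, $\widehat G_{P_j}=\sum_{l\le j}(-1)^{l+1}d_l$. At most one index $l$ has $|k-\tau_l|<T/2$, and for it we put $\bar d_l:=d_l$. For the other indices, put $\bar d_l:=H_k$ if $\tau_l<k$ and $\bar d_l:=0$ if $\tau_l>k$. The sequence $(\bar d_l)$ is nonincreasing in $[0,H_k]$, so its alternating partial sums lie in $[0,H_k]$.

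Among these other indices, the $\nu$-th nearest $\tau_l$ on either side of $k$ is at distance at least $\nu/2$ from $k$. Lemma 4.1 and (4.1) give

$$
\sum_l|d_l-\bar d_l|\le2\sum_{1\le\nu\le\eta N}\log\frac{30N}\nu\le2\eta N\log\frac{30e}\eta\le\Big(\frac\zeta4-\eta\Big)H.\tag{4.5}
$$

Hence $\operatorname{osc}(\widehat G)\le2H$. By (4.3), $e^{\widehat F_I}\le a_Ie^{H-\min\widehat G}$. Since $Y\le\widehat X$, we obtain

$$
D(Y,\widehat X)\le\sum_{IJ}(\widehat X_{IJ}-Y_{IJ})\le Qe^{-4\kappa\beta_k+3H}\le Qe^{-H/2}\le\bar\mu .
$$

Finally, let $k=k_i$. Then $|k-\tau_l|\ge T/2$ for all $l$. By Lemma 4.1, direct link 0 of switch $l$ is active if $k<\tau_l$, and direct link 1 is active if $k>\tau_l$. Also $\sum_l(-1)^{l+1}\bar d_l=\chi_iH_k$, because $\chi_i$ is the parity of the number of changes up to index $i$. The last claim follows from (4.5) and $0\le H-H_k\le\eta H$. ∎

Define the linear functional $s(g):=g_B-g_A$. By Lemma 2.1, the next result applies to every iterate accepted in steps $k_0,\dots,N$, regardless of the rounding and of how the scalings were computed.

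**Lemma 4.3 (Accepted iterates follow the signal).** *Let $k_0\le k\le N$, and suppose that $\Phi_{\beta_k}(f,g)\le\min\Phi_{\beta_k}+\bar\mu$. Then:*

1. *$|g_A-g_{P_0}|\le\zeta H$ and $|g_B-g_{P_q}|\le\zeta H$;*
2. *if $k=k_i$, then $|s(g)-\chi_iH|\le\zeta H$.*

*Proof.* After averaging, we may assume that $(f,g)$ is constant on classes. Let $X_{IJ}:=K_{IJ}e^{F_I+G_J}$. Let $(\hat f,\hat g)$ be the class-constant pair corresponding to $(\widehat F,\widehat G)$. Since $Y$ has the exact marginals, the computation behind (2.1) gives

$$
D(Y,X)=D(Y,\widehat X)+\Phi_{\beta_k}(f,g)-\Phi_{\beta_k}(\hat f,\hat g)\le2\bar\mu .
$$

On the two entries of an active link we have $K=K^\circ$, and hence

$$
z_{IJ}:=\log(X_{IJ}/Y_{IJ})=(F-\widehat F)_I+(G-\widehat G)_J .
$$

Such an entry contributes $Y_{IJ}(e^{z_{IJ}}-1-z_{IJ})\ge\delta(|z_{IJ}|-1)$ to $D(Y,X)$. All other contributions are nonnegative.

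Suppose that nodes $J,J'$ are joined by a path of at most $q+2$ active links. The row terms cancel along the path, so

$$
\big|(G-\widehat G)_J-(G-\widehat G)_{J'}\big|\le\sum_{\rm path}|z|\le2(q+2)+2\bar\mu/\delta .
$$

We have $2q\le\zeta H/4$ by (4.1), and $2\bar\mu/\delta\le\zeta H/4$ by the choice of $Q$. Moreover, $4+\log Q\le\zeta H/4$ for large $N$. Therefore

$$
\big|(g_J-g_{J'})-(\widehat G_J-\widehat G_{J'})\big|\le\tfrac34\zeta H .
$$

Statement 1 follows by taking the path to be a tie. For statement 2, Lemma 4.2 provides a path from $A$ to $B$ through both ties and one direct link of each switch, together with the estimate of $\widehat G_B-\widehat G_A$. ∎

### 4.3 Sinkhorn's algorithm follows slowly

**Lemma 4.4 (Speed limit).** *Run Algorithm 1 on the above instance, with any rounding and any linear warm start with parameters $r,W$. Then*

$$
|s(g^k)-s(\bar g^k)|\le20\,\delta\,t_k\qquad\text{for }k_0+r\le k\le N .
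$$

*Proof.* By induction, all dual iterates are constant on classes.

We first bound their oscillation. Outside $A\cup B$, any two entries in the same row of $C$ differ by at most $4\kappa$. By (S1), the output of a sweep in steps $k_0,\dots,N$ therefore oscillates by at most $4H$ on these columns. Together with statement 1 of Lemma 4.3, this gives

$$
\operatorname{osc}(g^l)\le4H+2\zeta H\le5H\qquad(k_0\le l\le N).
$$

The same bound holds for the column part $g^*$ of a class-constant minimizer of $\Phi_{\beta_k}$. Hence $\operatorname{osc}(\bar g^k-g^*)\le(5W+5)H$. By (S2), the starting vector and all inner iterates $g$ of step $k$ satisfy

$$
\operatorname{osc}(g)\le(5W+10)H\le\beta_N/2 .
$$

Now consider a sweep from such a $g$. After the row update, block $I\times J$ has mass

$$
\frac{a_IK_{IJ}e^{G_J}}{\sum_{J'}K_{IJ'}e^{G_{J'}}}.
$$

By (4.3), a block of cost $1$ has mass at most $a_IQe^{-\beta_k+H+\beta_N/2}\le a_IQe^{-\beta_N/3}$. All such blocks together carry at most $Q^2e^{-\beta_N/3}\le\delta$.

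Node $A$ thus receives between $\rho-\delta$ and $\rho$ from $R_A$, at most $2\delta$ from its tie, and at most $\delta$ from all other rows. Its total lies in $[\rho-\delta,\rho+3\delta]$, while $b_A=\rho+\delta$. The column update changes $g_A$ by the logarithm of the ratio of these two masses. In absolute value, this is at most $2\delta/(\rho-\delta)\le10\delta$. The same holds for $g_B$, so each sweep changes $s(g)$ by at most $20\delta$. ∎

## 5 Lower bounds for the iEPPA

We use two choices of $T$ and $M$.

- **(I)** Given $\theta\in[0,1)$ with $p+2\theta>3$, take $T=1$ and $M=2\lceil e^{N^\theta}\rceil$. Then $m\to0$ by (4.2), and $n=O(N^{1+p}e^{N^\theta})$. Such a $\theta$ exists for every $p>1$, and $\theta=0$ is allowed for $p>3$.
- **(II)** Given $0<p\le3$, take $M=2$ and $T=\lceil c_2N^{1-p/3}\rceil$. By (4.2), $m\le\frac12$ if the constant $c_2$ is large enough. Here $n=O(N^{1+p})$.

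Both choices satisfy $Th=o(N)$. We abbreviate $s_k:=s(g^k)$.

**Theorem 5.1 (Matching lower bound).** *Let $p>1$, let $\theta\in[0,1)$ satisfy $p+2\theta>3$, and fix a linear warm start. There is $c>0$ such that, for every large $N$, some instance with uniform marginals and $n=O(N^{1+p}e^{N^\theta})$ has the following property. For every rounding $\mathcal G$, Algorithm 1 satisfies*

$$
t_k\ge cN^{2+p}\qquad\text{for all }(1-c)N\le k\le N .
$$

*In particular, with the standard rounding, the worst-case value of $\sum_{k\le N}t_k$ is $\Theta(N^{3+p})$.*

*Proof.* Use choice (I), so that the checkpoints are consecutive steps. Set $\chi_0=\dots=\chi_{r-1}=0$. For $i\ge r$, choose $\chi_i\in\{0,1\}$ recursively so that

$$
\Big|\chi_i-\sum_{l=1}^r\alpha_{k_i,l}\,\chi_{i-l}\Big|\ge\frac12 .
$$

This is possible because every real number is at distance at least $\frac12$ from $0$ or from $1$. For $k=k_i$ with $i\ge r$, Lemma 4.3 and the linearity of $s$ give

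$$
|s_k-s(\bar g^k)|\ge H/2-(W+1)\zeta H\ge H/4 .
$$

By Lemma 4.4, $t_k\ge HQ/80=\Omega(N^{2+p})$ for $N-\lfloor\eta N\rfloor+r\le k\le N$. Theorem 3.1 supplies the matching upper bound. ∎

For $p\le3$, these instances have superpolynomial size. Spacing the jumps further apart restores polynomial size, at the price of a smaller exponent when $p<3$.

**Theorem 5.2 (Instances of polynomial size).** *Let $0<p\le3$. For every large $N$, there is an instance with uniform marginals and $n=O(N^{1+p})$ on which, for every rounding,*

$$
\sum_{k\le N}t_k=\begin{cases}\Omega(N^{1+5p/3})&\text{under the warm start (3.1a)},\\[2pt] \Omega(N^{2+4p/3})&\text{under the warm start (3.1b)}.\end{cases}
$$

*Proof.* Use choice (II) with $r=2$, $W=3$ and $\chi_i=i\bmod2$.

Under (3.1a), Lemma 4.4 gives $|s_k-2s_{k-1}+s_{k-2}|\le20\delta t_k$ for $k\ge k_0+2$. For $1\le i\le S-1$, we have the identity

$$
s_{k_{i+1}}-2s_{k_i}+s_{k_{i-1}}=\sum_{|l|<T}(T-|l|)\big(s_{k_i+l+1}-2s_{k_i+l}+s_{k_i+l-1}\big).
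$$

By Lemma 4.3, the left-hand side has absolute value at least $2H-4\zeta H\ge H$. Hence

$$
\sum_{k_{i-1}<k\le k_{i+1}}t_k\ge\frac{HQ}{20T}.
$$

Summing over odd $i$ gives $\Omega(N^{3+p}/T^2)=\Omega(N^{1+5p/3})$.

Under (3.1b), we have $|s_k-s_{k-1}|\le20\delta t_k$, while $|s_{k_i}-s_{k_{i-1}}|\ge H/2$. Each interval $(k_{i-1},k_i]$ with $2\le i\le S$ thus costs at least $HQ/40$ sweeps. The total is $\Omega(N^{3+p}/T)=\Omega(N^{2+4p/3})$. ∎

A lower bound for $N$ steps would say little if the algorithm could stop earlier. The next theorem excludes this throughout the range $p>2$, in which [15, Remark 3.1] establishes the $O(1/N)$ rate.

**Theorem 5.3 (Cost of accuracy $\varepsilon$).** *Let $p>2$, and run Algorithm 1 with the standard rounding and a fixed linear warm start. Count the sweeps until some rounded inner iterate has cost at most $\mathrm{OPT}+\varepsilon$. The supremum of this count over instances of any size with $D_*\le3$ is $\Theta(\varepsilon^{-3-p})$ as $\varepsilon\downarrow0$. If $p>3$, instances with $n=O(\varepsilon^{-1-p})$ attain this order. On the same class, Sinkhorn's algorithm alone needs $O(\varepsilon^{-2})$ sweeps.*

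*Proof.* The upper bounds follow from Theorem 3.1 with $N=\lceil\gamma(3+\Upsilon)/\varepsilon\rceil$, and from Remark 3.1 with $\beta=4/\varepsilon$.

For the lower bound, choose $\theta\in[0,1)$ with $p+\theta>3$, taking $\theta=0$ if $p>3$. Consider the instance of Theorem 5.1. By (4.2), $m\log n\to0$.

We first check that $D_*\le3$. Columns of $A$ whose colors have equal parity have identical costs, and the same is true in $B$. Each of these four groups contains at least $n/8$ columns. Averaging an optimal plan within each group gives an optimal $X^*$ with $n^2X^*_{ij}\le8$ for $j\in A\cup B$. The other columns have total mass at most $m$, and $n^2X^*_{ij}\le n$ there. Hence $D_*\le\log8+m\log n\le3$ for large $N$.

Next, let $X$ be any inner iterate of a step $k\le N$, and let $\widetilde X=\mathcal G(X)$. On the block $R_A\times A$, the matrix $X$ takes one value where the parities agree and another where they differ. The second value is $e^{-\beta_k/N}\ge e^{-1/\gamma}$ times the first. By symmetry, (3.2) multiplies this block by a constant and adds a nonnegative constant. So $\widetilde X$ also takes two such values, with ratio at least $e^{-1/\gamma}$. We distinguish two cases.

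- Suppose that the block has mass at least $\frac18$ in $\widetilde X$. Move the mass on its entries of cost $1/N$ evenly onto its entries of cost $0$. This preserves the marginals and lowers the cost by at least $1/(8N(1+e^{1/\gamma}))$.
- Otherwise, $R_A$ ships mass at least $\frac18$ at cost $1$. On the other hand, splitting each link evenly between its ends and sending each reservoir to its heavy node is feasible. Thus $\mathrm{OPT}\le4\kappa m+1/N\le\frac1{15}+\frac1N$.

In both cases, $\langle C,\widetilde X\rangle-\mathrm{OPT}\ge c'/N$ for a constant $c'>0$ and all large $N$. With $N=\lfloor c'/(2\varepsilon)\rfloor$, no rounded iterate of the first $N$ steps is $\varepsilon$-optimal. By Theorem 5.1, these steps take $\Omega(\varepsilon^{-3-p})$ sweeps. ∎

We finally turn to numerical stability. The next result does not assume that Sinkhorn's algorithm is the inner solver.

**Theorem 5.4 (Size of the scalings).** *Let $p>1$, and let $\theta\in[0,1)$ satisfy $p+2\theta>3$. There is $c>0$ such that, for every large $N$, some instance with uniform marginals and $n=O(N^{1+p}e^{N^\theta})$ has the following property. Let $X^0=ab^\top$, and let*

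$$
X^k=\operatorname{Diag}(u^k)\big(X^{k-1}\odot e^{-C/\gamma}\big)\operatorname{Diag}(v^k),\qquad u^k,v^k>0,
$$

*be any sequence that satisfies (1.3) for some rounding. Then*

$$
\frac{\max_jv^k_j}{\min_jv^k_j}\ge e^{cN}\qquad\text{for all }(1-c)N\le k\le N .
$$

*Proof.* Use choice (I) with $r=W=1$ and $\chi_i=i\bmod2$. Lemmas 2.1 and 4.3 apply to $g^k=\sum_{l\le k}\log v^l$. For $k_0<k\le N$, they give

$$
\operatorname{osc}(\log v^k)\ge|s(\log v^k)|=|s_k-s_{k-1}|\ge H/2 .\qquad∎
$$

**Remark 5.1 (Comments on the scalings).** By (S1), the scalings produced by Algorithm 1 always satisfy $\operatorname{osc}(\log v^k)\le2\beta_k$. Sinkhorn's algorithm with regularization $\gamma/N$ has dynamic range at most $e^{N/\gamma}$. The exponent in Theorem 5.4 is therefore of the largest possible order for both methods. In the worst case, the accumulated parameter $\gamma/k$, rather than $\gamma$, governs both the work and the scalings in step $k$.

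## 6 Concluding remarks

We have determined the worst-case number of Sinkhorn iterations in the iEPPA with the standard rounding, for every summable power-law tolerance and every linear warm start. Up to a constant factor, it equals the bound obtained by solving each subproblem from scratch. This is consistent with the theorems of [15], which concern outer steps, and with their experiments on random data, since our instances are tailored to the horizon $N$. It does show that a moderate proximal parameter gives no worst-case protection against slow convergence or large scalings. For Sinkhorn sweeps with linear warm starts, a better guarantee requires a change in the tolerances or in the proximal parameters, as in Remark 3.1.

Two questions remain open. For $1<p<3$ and instances of polynomial size, the worst-case exponent under the warm start of [15] lies between $1+5p/3$ and $3+p$, and we have not determined it. Our arguments also do not cover the inertial variant in [15], whose proximal centers need not be diagonal scalings of a matrix $e^{-\beta C}$.
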